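\documentclass[aps,prl,onecolumn,notitlepage,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Dilute quantum clauses in the random $k$-satisfiability problem at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixed ensemble of Potirniche, Laumann and Sondhi interpolates between random $k$-SAT and random quantum $k$-SAT: a fraction $\beta$ of its $\alpha N$ clauses on $N$ qubits are generic rank-one projectors, and the rest are classical. Its SAT-UNSAT boundary is known for $k=2$. We find the boundary to leading order in large $k$ when the quantum clauses are dilute. If $\ln(1/\beta)\gg\ln^2k$ and $\ln(2^k\beta)\gg\ln k$, it lies at $\alpha_c\sim(2^k/k)\ln[1/(2-\beta^{-1/k})]$, whereas for $\beta\le k^{-2}2^{-k}$ it stays at the classical value $2^k\ln2$. An exponentially small fraction of quantum clauses can thus bring the threshold down to $2^k\ln k/k$, the density at which the classical solution space shatters. At fixed $\beta>0$, including the purely quantum problem, our upper bound is within a factor $O(\ln^2k)$ of the lower bound from the quantum local lemma.
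\end{abstract}

\maketitle

Random ensembles let us ask where the typical, as opposed to the worst-case, difficulty of a computational problem lies. For classical $k$-satisfiability (SAT) at large $k$, two clause densities stand out. Solutions exist up to $\alpha\sim2^k\ln2$ \cite{AP}. They shatter into small clusters much earlier, at $\alpha\sim2^k\ln k/k$ \cite{ACO}. An efficient algorithm reaches this second density \cite{Fix}, and low-degree algorithms fail within a constant factor of it \cite{BH}.

Quantum satisfiability (QSAT) \cite{Bravyi} has a random ensemble of its own \cite{LMSS,LLMSS}. Its threshold is at least $2^k/(12ek^2)$ by the quantum local lemma \cite{AKS}. The upper bound of order $2^k$ due to Bravyi, Moore and Russell \cite{BMR} was recently lowered to $(1+o(1))2^k/k$ by Ravelomanana \cite{Rav}.

To follow the passage from one problem to the other, Potirniche, Laumann and Sondhi \cite{PLS} made a fraction $\beta$ of the clauses quantum. They found the phase boundary for $k=2$ and saw that it responds most strongly to $\beta$ near the classical end. As the next step they proposed longer clauses, and in particular dilute quantum projectors added to a classical formula. For $k=2$ a satisfiable instance always has a product solution. For large $k$ this fails, and one must decide whether an entangled superposition of classical solutions can satisfy the quantum clauses.

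In this paper we answer that question to leading order in large $k$, for a range of $\beta$ that includes $\beta=2^{-\delta k}$ for every fixed positive $\delta\neq1$. We first define the ensemble and state the result. We then prove coincident upper and lower bounds, and close with what remains open.

\head{The ensemble and the result:}
A clause is a projector $\ket\phi\bra\phi$ on a set of qubits, its support. A solution is a nonzero state annihilated by every clause. A clause is classical if $\ket\phi$ is a computational basis state, which we call its forbidden pattern.

Each $k$-subset of $[N]=\{1,\dots,N\}$ carries a Poisson number of clauses with mean $\alpha N/\binom Nk$. A clause is quantum, with Haar-random $\ket\phi$, with probability $\beta$. Otherwise it is classical, with a uniform pattern. (For $k\ge3$, allowing at most one clause per subset, as in Ref.~\cite{PLS}, changes probabilities by $o(1)$.) We write
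\begin{equation}
\alpha_Q=\beta\alpha,\qquad x=\frac{k(1-\beta)\alpha}{2^k},\qquad \ell=\frac{\ln k}{k}.
\end{equation}
Each possible classical clause then occurs at rate $\gamma=x/\binom{N-1}{k-1}$. The abbreviation whp means with probability tending to $1$ as $N\to\infty$ at fixed $k,\alpha,\beta$.

\begin{theorem}
For every $\epsilon\in(0,1)$ there are $C$ and $k_0$ such that the following hold for $k\ge k_0$.

(i) Let $k^C2^{-k}\le\beta\le1$ and $x_\beta=-\ln(2-\beta^{-1/k})$. The instance is whp
\[
\text{SAT if }\ \frac{k\alpha}{2^k}\le(1-\epsilon)x_\beta-C\frac{\ln k}k,\qquad
\text{UNSAT if }\ \frac{k\alpha}{2^k}\ge(1+\epsilon)x_\beta+C\frac{\ln^2k}k .
\]

(ii) Let $0\le\beta\le k^{-2}2^{-k}$. The instance is whp SAT if $\alpha\le(1-\epsilon)2^k\ln2$, and whp UNSAT if $\alpha\ge(1+\epsilon)2^k\ln2$.
\end{theorem}

We write $\alpha_c\sim a$ when both bounds are $(1+o(1))a$ as $k\to\infty$. In order of increasing $\beta$, the theorem gives
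\begin{equation}\label{regimes}
\alpha_c\sim\begin{cases}
2^k\ln2, & 2^k\beta\le k^{-2},\\
2^k\ln k/k, & \ln k\ll\ln(2^k\beta)\le k^{o(1)},\\
(2^k/k)\ln[1/(2-2^\delta)], & \beta=2^{-\delta k},\ 0<\delta<1\text{ fixed},\\
2^k\ln(1/\beta)/k^2, & \ln^2k\ll\ln(1/\beta)\ll k.
\end{cases}
\end{equation}
In the last three regimes $\alpha_Q\gg1$ near the boundary. Generic projectors that outnumber the qubits have no product solution \cite{LLMSS}, so every solution there is entangled. At fixed $\beta>0$ the theorem gives UNSAT above a density $O(2^k\ln^2k/k^2)$, which improves on Ref.~\cite{Rav} at $\beta=1$.

The formula has a simple heuristic reading. In a classical solution, a variable can be flipped with probability $e^{-x}$. A quantum clause that sees $j$ such variables removes a fraction $2^{-j}$ of the states, or $(1-e^{-x}/2)^k$ on average. Up to powers of $k$ there are $2^k\beta$ quantum clauses per qubit, and $2^k\beta(1-e^{-x}/2)^k=1$ at $x=x_\beta$. A proof must show that atypical classical solutions cannot do better, and that the quantum clauses do not exhaust the typical ones sooner.

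We use geometrization \cite{LMSS} in the following form. Fix the classical clauses and the supports of the quantum ones. The rank of the resulting linear system is maximal for almost every choice of the quantum vectors. Hence either every choice admits a solution, which we take as the definition of SAT, or almost no choice does. In particular, the probability of SAT is nonincreasing in both $\alpha$ and $\beta$.

We also use two inequalities for a bounded function $F$ of a Poisson process with finite intensity $\mu$ \cite{Wu}. Let $\nabla_cF$ be the change in $F$ on adding the point $c$, and let $\E_\lambda$ be the expectation reweighted by $e^{\lambda F}$. The modified logarithmic Sobolev and Poincar\'e inequalities read, for $\lambda>0$,
\begin{equation}\label{wu}
\frac{d}{d\lambda}\frac{\ln\E e^{\lambda F}}{\lambda}\le\frac1{\lambda^2}\,\E_\lambda\!\int\chi(\lambda\nabla_cF)\,\mu(dc),\qquad
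\operatorname{Var}F\le\E\!\int(\nabla_cF)^2\mu(dc).
\end{equation}
Here $\chi(u)=ue^u-e^u+1$, so $\chi(u)\le u^2$ for $u\le1$ and $\chi(u)\le1$ for $u\le0$.

From now on $k$ is large and fixed, and $O$, $o$, $\Omega$ refer to $N\to\infty$. We take $C=2\cdot10^4/\epsilon^2$ and put $f_\beta=e^{-x_\beta}=2[1-(2^k\beta)^{-1/k}]$. In the range of part (i),
\begin{equation}\label{fbeta}
(1-f_\beta/2)^{-k}=2^k\beta,\qquad f_\beta\ge C\ell,\qquad f_\beta x_\beta\ge\tfrac12C\ell\ln k\ \text{ if }f_\beta\le1/e .
\end{equation}
The last bound holds because $f\ln(1/f)$ increases on $(0,1/e]$.

\head{Leading strings:}
Both bounds compare a subspace $V$ with a set of bit strings. Read each string $\sigma$ as a binary number $[\sigma]$. The \emph{leading set} $L$ of $V$ consists of the strings that are largest in the support of some nonzero vector of $V$. By Gaussian elimination $|L|=\dim V$, and restriction to the coordinates in $L$ is an isomorphism from $V$ to $\mathbb C^L$. Let $\pi_e$ delete the bits in the set $e$.

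\begin{lemma}\label{qrank}
A Haar-random clause on $e$ almost surely lowers $\dim V$ by at least $|\pi_eL|$.
\end{lemma}

\begin{proof}
The map $g_t\ket\sigma=t^{[\sigma]}\ket\sigma$ is a product of invertible one-qubit maps, and $g_tV\to\mathbb C^L$ as $t\to\infty$. Contraction with the all-ones vector on $e$ has rank $|\pi_eL|$ on $\mathbb C^L$, so it has at least this rank on $g_tV$ for large $t$. Absorb the factors of $g_t$ on $e$ into the vector. This gives one $\bra\phi$ with at least that rank on $V$, and hence almost every $\bra\phi$ has it.
\end{proof}

For a classical clause $c$ of any length, with projector $P_c$, let $L_c$ be the set of strings in $L$ that violate it. Define its \emph{excess} by $\operatorname{exc}(c)=\dim P_cV-|L_c|$.

\begin{lemma}\label{crank}
The excess is nonnegative. The subspace of $V$ satisfying a family of classical clauses has dimension at least $|L\setminus\bigcup_cL_c|-\sum_c\operatorname{exc}(c)$.
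\end{lemma}

\begin{proof}
The vectors of $V$ that vanish on $L_c$ form a subspace $V_c$ of codimension $|L_c|$ containing $V\cap\ker P_c$. Thus $P_c$ has rank $\operatorname{exc}(c)$ on $V_c$. Now impose the clauses on $\bigcap_cV_c$, whose dimension is $|L\setminus\bigcup_cL_c|$.
\end{proof}

\head{Upper bound on the SAT region:}
As in Ref.~\cite{Rav}, we add quantum clauses one at a time and follow the dimension. Here we start from the span of the classical solutions and use their geometry. Solutions with atypically many flippable variables will lie in small balls that rarely overlap. We show this by a first moment over tuples, in the manner of overlap-gap arguments \cite{GS,BH}. Write $\mathcal D(f\|f')$ for the relative entropy of two Bernoulli laws.

\begin{proposition}\label{upper}
Let $x'=(1-k^{-6})x$. Suppose that some $f\in(e^{-x'},1)$ satisfies
\[
\mathcal D(f\|e^{-x'})\ge11\ell\ln k,\qquad \alpha_Q\min\{(1-f/2)^k,k^{-12}\}\ge3 .
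\]
Then the instance is whp UNSAT.
\end{proposition}

\begin{proof}
A classical clause \emph{blocks} the pair $(\sigma,i)$ if its pattern differs from $\sigma$ exactly at $i$. A site $i$ is \emph{free} in $\sigma$ if no clause blocks $(\sigma,i)$. Let $A$ be the set of strings with more than $fN$ free sites, and put $\rho=10\ell$.

We claim that whp no Hamming ball of radius $\rho N+k$ contains $k$ points of $A$ at pairwise distances above $\rho N$. Fix strings $\sigma^1,\dots,\sigma^k$ at such distances. Clauses blocking $(\sigma^a,i)$ occur at total rate $x$. If one of them also blocks some $(\sigma^b,j)$ with $b\ne a$, then $\sigma^a$ and $\sigma^b$ differ on at most one of its sites other than $i$. For each $b$, this concerns a fraction at most $k(1-\rho)^{k-2}+o(1)\le k^{-8}$ of the supports containing $i$. After we discard such clauses, the $kN$ pairs $(\sigma^a,i)$ have independent Poisson numbers of blocking clauses, with means at least $x'$. By the Chernoff bound, all $k$ strings lie in $A$ with probability at most $\exp[-kN\mathcal D(f\|e^{-x'})]$. The number of tuples contained in some ball is at most $2^N\exp[kN(\rho\ln(e/\rho)+o(1))]$. Since $\rho\ln(e/\rho)\le10\ell\ln k$, the claim follows.

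Fix a classical formula with this property and with $O(N)$ clauses. We show that for \emph{every} set $L$ of its solutions and a uniform $k$-set $e$,
\begin{equation}\label{iso}
\E_e|\pi_eL|\ge p|L|,\qquad p=\tfrac13\min\{(1-f/2)^k,k^{-12}\}.
\end{equation}
With probability $1-O(1/N)$, no classical clause has two sites in $e$. In that case, a solution that agrees with the solution $\sigma$ outside $e$ can differ from it only at free sites of $\sigma$. If $j$ of these lie in $e$, the fiber of $\pi_e$ through $\sigma$ has at most $2^j$ points of $L$. Summing reciprocal fiber sizes over $\sigma\in L\setminus A$ gives
\[
\E_e|\pi_eL|\ge[(1-f/2)^k-o(1)]\,|L\setminus A| .
\]

Next choose a maximal subset of $A$ with pairwise distances above $\rho N$. Assign to each $\sigma\in A$ a point $z(\sigma)$ of this subset within distance $\rho N$. Consider the strings $\sigma\in L\cap A$ that agree with $z(\sigma)$ on $e$. Distinct such strings in one fiber have distinct $z(\sigma)$, all within distance $\rho N+k$ of any point of the fiber. By the claim there are fewer than $k$ of them, so
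\[
\E_e|\pi_eL|\ge k^{-1}[(1-\rho)^k-o(1)]\,|L\cap A|\ge k^{-12}|L\cap A| .
\]
One of $L\setminus A$ and $L\cap A$ contains at least half of $L$, which proves Eq.~(\ref{iso}).

Now add the quantum clauses. The leading set of the current solution space always consists of classical solutions. By Lemma~\ref{qrank} and Eq.~(\ref{iso}), each clause multiplies the expected dimension by at most $1-p$. The final expected dimension is at most $2^Ne^{-p\alpha_QN}\le(2/e)^N$.
\end{proof}

We deduce the UNSAT half of part (i). By monotonicity and $x_{1/k}\le2\ell$, it suffices to treat $\beta\le1/k$ and $k\alpha/2^k=(1+\epsilon)x_\beta+\frac12C\ell\ln k$. Take $f=f_\beta-6\ell\ge f_\beta/2$. Then $\alpha_Q\ge2^k\beta/k^2\ge k^{C-2}$ and $\alpha_Q(1-f/2)^k\ge k^{-2}(1+3\ell)^k\ge3$, which is the second hypothesis.

For the first, put $\xi=-\ln f\le x_\beta+12\ell/f_\beta$. Separating the cases $f_\beta\le1/e$ and $f_\beta>1/e$ gives $\xi\le(1+\epsilon/8)x_\beta+33\ell$. Therefore
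\[
x'\ge(1+\epsilon/2)x_\beta+\tfrac14C\ell\ln k\ge(1+\epsilon/4)\xi .
\]
The same two cases and Eq.~(\ref{fbeta}) give $fx'\ge C\ell\ln k/22$. By concavity of $1-e^{-s}$,
\[
\mathcal D(f\|e^{-x'})=f\int_\xi^{x'}\frac{1-e^{-(s-\xi)}}{1-e^{-s}}\,ds\ge\frac{f(x'-\xi)^2}{2x'}\ge\frac{\epsilon^2fx'}{50}\ge11\ell\ln k ,
\]
as required. The UNSAT half of part (ii) follows by monotonicity from the first moment $2^N\exp(-\alpha2^{-k}N)$ at $\beta=0$.

\head{Lower bound on the UNSAT region, first step:}
The classical density can now exceed the range of the local lemma by a factor of order $k\ln k$. We still compare dimensions of subsystems, as in Refs.~\cite{AKS,Ros}, but we replace induction by an extremal choice. The subsystem that maximizes a suitable score obeys the dimension inequalities we need automatically, and a union bound shows that it omits very few qubits.

\begin{proposition}\label{almost}
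Suppose that $(1+\alpha_Q)(1-e^{-x}/2)^k\le k^{-10}$. For large $N$, with probability at least $1/2$, some set of at least $(1-2^{-4k})N$ qubits induces a SAT instance.
\end{proposition}

\begin{proof}
The hypothesis forces $x\le\ln k$. Let $H$ be the set of qubits in more than $k^3(1+\alpha_Q)$ quantum clauses. The Poisson tail gives $\E|H|\le e^{-k^3}N$, so $|H|\le e^{-k^2}N$ with probability at least $2/3$. In steps 2, 4 and 5 below we condition on quantum clauses with this property.

A \emph{configuration} is a triple $(U,Z,Y)$ of subsets of $[N]$ with $Z\subseteq U$ and $Y\cap U=\emptyset$. Write $n=|U|$ and $g=|Y|$. We call the qubits in $Y$ \emph{ghosts} and those outside $U\cup Y$ \emph{absent}. A string on $U$ \emph{extends to} $j\notin U$ if, for some value of bit $j$, it satisfies all classical clauses inside $U\cup\{j\}$ that contain $j$. Let $V(U,Z,Y)$ be the space of states on $U$ that
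\begin{itemize}
\item satisfy all classical clauses inside $U$ and all quantum clauses inside $U\setminus Z$;
\item are supported on strings that extend to each ghost.
\end{itemize}
Its dimension is $D(U,Z,Y)$. Put
\[
x_n=\gamma\binom n{k-1},\qquad\kappa(y)=2e^{-y}-e^{-2y},\qquad\kappa_n=\kappa(x_n).
\]
A given string extends to a given ghost with probability $\kappa_n$. We will use the elementary bounds
\begin{equation}\label{elem}
-1\le(\ln\kappa)'\le0,\qquad x_n\le x,\qquad 0\le x_{n+1}-x_n\le\frac{kx}N,\qquad\sum_{l<N}x_l=\frac{xN}k\le\ell N,
\end{equation}
valid for $y\ge0$ and $n<N$. With $\eta=k^{-6}$, the \emph{score} of a configuration is
\begin{equation}
\frac{D(U,Z,Y)}{w(n,g)\,e^{\eta|Z|}},\qquad w(n,g)=\big(\kappa_ne^{1/k}\big)^g\prod_{l<n}2e^{-x_l-1/k}.
\end{equation}
We study a configuration of maximal score, and abbreviate its space and dimension to $V$ and $D$.

\emph{1. The leading set is large.} Whp the first $N/3$ qubits contain at most $2\alpha3^{-k}N$ clauses. The hypothesis gives $\alpha\le2^k$, so deleting one qubit from each leaves a clause-free set of size at least $N/4$. A clause-free $U$ with $Z=Y=\emptyset$ has score $\prod_{l<n}e^{x_l+1/k}$, which increases strictly with $n$. For $n<N/4$ we have $\kappa_ne^{1/k}\ge1$, so this product bounds every score with that value of $n$. The maximizer therefore has $n\ge N/4$ and score at least $1$. Since $gx_n+\sum_{l<n}x_l\le\ell N$, it satisfies
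\begin{equation}\label{large}
n\ge N/4,\qquad D\ge2^ne^{-2\ell N}.
\end{equation}
Call $L\subseteq\{0,1\}^U$ \emph{large} if Eq.~(\ref{large}) holds with $|L|$ in place of $D$. Hoeffding's inequality for uniform strings gives two properties of a large set. A uniform element agrees with a given string on more than $0.6n$ sites with probability at most $e^{-N/300}$. Eight independent elements all agree on more than $n/64$ sites with probability $e^{-\Omega(N)}$.

\emph{2. Ghosts are improbable.} Making all ghosts absent cannot raise the maximal score. So at the maximizer, the leading set $L$ of $V(U,Z,\emptyset)$ is large and
\begin{equation}\label{ghost}
D(U,Z,Y)\ge(\kappa_ne^{1/k})^g|L| .
\end{equation}
We bound the probability of this event for a fixed configuration. Condition on the clauses inside $U$, which determine $L$. Let $R$ be the fraction of $L$ that extends to every ghost. Then $D(U,Z,Y)\le R|L|$, because the leading set of $V(U,Z,Y)$ consists of such strings.

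Put $r=2k^5$ and $\kappa'=\kappa_ne^{1/(2k)}$. Take at most $r$ strings that agree pairwise on at most $0.6n$ sites. At each ghost, discard the clauses whose pattern on $U$ matches two of the strings. For each string and each value of the ghost, this lowers the rate $x_n$ of violated clauses by at most $rx(0.6)^{k-1}\le1/(2k)$. It also makes the extension events independent. So $j$ such strings all extend to every ghost with probability at most $\kappa'^{\,gj}$.

Now draw $r$ independent uniform elements of $L$ in sequence. Ignore each one that agrees with an earlier draw on more than $0.6n$ sites, which has conditional probability at most $re^{-N/300}$. Since $\kappa'^{\,g}\ge e^{-\ell N}$,
\[
\E R^r\le\big(\kappa'^{\,g}+re^{-N/300}\big)^r\le\big(2\kappa'^{\,g}\big)^r .
\]
By Markov's inequality,
\begin{equation}\label{ghostprob}
\PP\big(L\text{ is large and Eq.~(\ref{ghost}) holds}\big)\le2^re^{-k^4g}.
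\end{equation}
There are $4^N$ configurations, so whp the maximizer has $g\le2N/k^4$.

\emph{3. Quantum clauses are cheap.} Let $e\subseteq U$ be a $k$-set. Contraction with any vector on $e$ maps $V$ into $V(U\setminus e,Z\setminus e,Y\cup e)$. Indeed, the clauses disjoint from $e$ remain satisfied. Moreover, each string in the support of the image is the restriction of a string allowed in $V$, so it extends to each old ghost and to each site of $e$. By maximality and Eq.~(\ref{elem}), the rank of the contraction is at most
\[
\frac{w(n-k,g+k)}{w(n,g)}\,D\le e^2\,(1-e^{-x}/2)^k\,e^{(k+g)k^2x/N}D\le10(1-e^{-x}/2)^kD .
\]
Removing a qubit of $Z\setminus H$ from $Z$ would therefore lose at most a fraction $10k^{-7}\le\eta/2$ of the dimension, and would raise the score. Hence $Z\subseteq H$.

\emph{4. Absent qubits are improbable.} Maximality also gives
\begin{equation}\label{stable}
D(U,Z\cup B,Y)\le e^{\eta k}D\qquad\text{for all }B\subseteq U\text{ with }|B|\le k .
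\end{equation}
Fix a configuration with $g\le2N/k^4$ and condition on the clauses inside $U\cup Y$. Assume Eqs.~(\ref{large}) and (\ref{stable}), which depend only on these clauses. Let $L$ now be the leading set of $V$. We claim that for each absent $i$, moving $i$ into both $U$ and $Z$ raises the score, except with probability at most $2^{-5k}$.

Fix $b\in\{0,1\}$. Take the classical clauses that contain $i$, whose pattern has the value $b$ at $i$, and whose other sites lie in $U$ apart from at most one in $Y$. Restrict their patterns to $U$. This gives a Poisson process of $(k-1)$- and $(k-2)$-clauses, whose intensity $\mu$ is uniform at each length. Every string is violated at total rate
\[
\tilde x=x_n+2g\gamma\binom n{k-2}\le x_n+k^{-2}.
\]
Let $W_b\subseteq V$ be the subspace satisfying these clauses. Then
\begin{equation}\label{addq}
(\ket0_i\otimes W_0)\oplus(\ket1_i\otimes W_1)\subseteq V(U\cup\{i\},Z\cup\{i\},Y),
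\end{equation}
since a clause through $i$ and a ghost is satisfied for either value of that ghost. We estimate $\dim W_b$ by Lemma~\ref{crank}.

First consider the excess. Projectors onto patterns on $B$ preserve $V(U,Z\cup B,Y)$, which contains $V$, and their ranges are orthogonal. By Eq.~(\ref{stable}), the excesses of all the patterns on $B$ add up to at most $(e^{\eta k}-1)D\le2\eta kD$. So $\sum_c\operatorname{exc}(c)/(2\eta kD)$ is a Poisson sum of terms in $[0,1]$ with mean at most $\tilde x$. It exceeds $k^2$ with probability at most $e^{2\tilde x-k^2}$. Otherwise the total excess is at most $2k^{-3}D$.

Next let $\nu(c)=|L_c|/D$. The second property of large sets gives $\int\nu^8d\mu\le\tilde x(64^{2-k}+o(1))$. Hence a clause with $\nu(c)>k^{-8}$ occurs with probability at most $2^{-5.5k}$. Let $-F$ be the fraction of $L$ that satisfies all the clauses with $\nu(c)\le k^{-8}$. Then
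\[
-\E F\ge e^{-\tilde x},\qquad0\le\nabla_cF\le k^{-8},\qquad\int(\nabla_cF)^2d\mu\le k^{-8}\tilde x\le k^{-7}.
\]
Integrating Eq.~(\ref{wu}) gives $\ln\E e^{\lambda(F-\E F)}\le\lambda^2k^{-7}$ for $0<\lambda\le k^8$. With $\lambda=k^5/20$, we find $-F\ge e^{-\tilde x}-1/(10k^2)$ except with probability $e^{-k^3/400}$.

Recall that $e^{-x_n}\ge1/k$. Except with probability $2^{-5k}$, both values of $b$ thus satisfy
\[
\frac{\dim W_b}{D}\ge e^{-\tilde x}-\frac1{10k^2}-\frac2{k^3}\ge e^{-x_n-1/(2k)} .
\]
Since $w(n+1,g)\le2e^{-x_n-1/k}w(n,g)$, Eq.~(\ref{addq}) raises the score by a factor of at least $e^{1/(2k)-\eta}>1$. This proves the claim. Different absent qubits use disjoint sets of possible clauses, so their exceptional events are conditionally independent.

\emph{5. The union bound.} Put $t=N-n$. By Eq.~(\ref{ghostprob}) and step 4, a fixed configuration with $g\le2N/k^4$ is a maximizer obeying Eq.~(\ref{large}) with probability at most $2^r2^{-5kt}$. For $t\ge2^{-4k-1}N\ge|H|$, the number of configurations with $Z\subseteq H$ is at most $\binom Nt2^t2^{|H|}\le(8e\,2^{4k})^t$. The sum over these $t$ tends to zero. So whp the maximizer has $|U\setminus Z|\ge(1-2^{-4k})N$. A nonzero vector of $V$ satisfies every clause inside $U\setminus Z$.
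\end{proof}

\head{Lower bound on the UNSAT region, second step:}
We must still satisfy the clauses on the omitted qubits. For classical formulas, the passage from almost SAT to SAT was made recently through the work of Carenini and of OpenAI \cite{Car,OAI}; see the expositions \cite{Pan,Gam}. We borrow three ideas from that work: studying the concentration of the time at which satisfiability is lost, replacing short clauses by full ones, and testing both values of a variable to square a failure probability. Those proofs rely on classical assignments. For entangled solutions we use a counting argument on exchangeable neighborhoods instead.

Let $G_n$ be the instance induced on $[n]$, and let $+$ denote the union of instances. The next lemma says that an instance which one clause can destroy rarely survives many more qubits.

\begin{lemma}\label{life}
Let $K=k^{45}$. For large $N$, all $n\ge k$ and $t\ge1$ with $n+t\le N$, and every classical or quantum $k$-clause $c$ inside $[n]$,
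\[
\PP(G_{n+t}\text{ SAT},\ G_n+c\text{ UNSAT})\le Kt^{-10}\,\PP(G_{n-k}\text{ SAT}).
\]
\end{lemma}

\begin{proof}
The bound is trivial for $t<4$. By symmetry, let the support of $c$ be $I=[n]\setminus[n-k]$. The \emph{star} of a qubit $i>n-k$ consists of the clauses on $i$ and $k-1$ qubits of $[n-k]$. Stars are independent and identically distributed. To \emph{shorten} a star, erase its center from each support and pattern. This leaves classical and generic rank-one quantum clauses of length $k-1$.

Split a shortened star into halves $X^0,X^1$, assigning classical clauses by their erased bit and quantum clauses by fair coins. The halves are independent and identically distributed. Let $J$ be an instance not involving the center $i$. If $J+X^0$ and $J+X^1$ are both UNSAT, then so is $J$ together with the intact star. To see this, specialize the vector of each quantum clause in half $b$ to $\ket b_i\otimes\ket\phi$, with $\phi$ generic. A solution $\ket0\psi_0+\ket1\psi_1$ would then have $\psi_b$ satisfying $J+X^b$.

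Put $u=\lfloor\sqrt t/2\rfloor\ge\sqrt t/4$. If a random half makes $J$ UNSAT with probability $q$, then $J$ survives $u+1$ intact stars with probability at most
\[
(1-q^2)^{u+1}\le(1-q)e^{q-uq^2}\le e^{1/(4u)}(1-q).
\]
The qubits $n+1,\dots,n+t$ supply $2u$ groups of $u+1$ stars. Replace the groups by halves one at a time, each time conditioning on everything else. We obtain
\begin{equation}\label{replace}
\PP(G_{n+t}\text{ SAT}\mid G_n)\le2\,\PP(G_n+u\text{ fresh shortened stars is SAT}\mid G_n).
\end{equation}

Let $O\subseteq I$ be the set of qubits lying in a clause of $G_n$ with at least two sites in $I$. The number of clauses with $j$ sites in $I$ is Poisson with mean $O(N^{1-j})$, so $\E N^{|O|/2}$ is bounded. Thus $|O|>21$ has probability $O(N^{-11})$, and this event is independent of $G_{n-k}$.

Otherwise, let $J$ consist of all clauses of $G_n$ except the stars of $I\setminus O$, and condition on $J$. The $k'=k-|O|$ stars of $I\setminus O$ and the $u$ fresh ones form an exchangeable pool. Call a $k'$-subset $A$ of the pool \emph{special} if both of the following hold:
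\begin{enumerate}
\item[(a)] $J$ is SAT together with $A$ intact and the rest of the pool shortened;
\item[(b)] for every $A'\subseteq A$ with $|A'|\le21$, $J$ is UNSAT together with $A'$ intact and $A\setminus A'$ shortened.
\end{enumerate}

If $G_n+c$ is UNSAT, the stars of $I\setminus O$ obey (b). Suppose instead that some $A'$ gives a SAT instance, and choose all quantum vectors arbitrarily. At least $k-42$ qubits of $I$ have shortened stars. A product state on them annihilates $c$, whatever the state of the other qubits, if it solves a system of at most $2^{42}$ multilinear equations. Such a product state exists once $k-42\ge2^{42}$, because a projective variety of dimension $d$ meets the intersection of any $d$ hyperplanes. With these qubits fixed, each quantum clause in their stars becomes a clause of rank at most one on $k-1$ qubits. Each classical clause in their stars is implied by its shortening. The shortened instance has a solution for every choice of vectors, so $G_n+c$ does too, a contradiction.

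Any two special sets $A$ and $B$ share at least $22$ stars. Otherwise (a) for $A$ would contradict (b) for $B$ with $A'=A\cap B$. The fraction of $k'$-subsets that are special is therefore at most
\[
\binom{k'}{22}\Big(\frac{k'}{k'+u}\Big)^{22}\le(k^2/u)^{22},
\]
and it is zero unless $G_{n-k}$ is SAT. By exchangeability, this bounds the conditional probability that the stars of $I\setminus O$ form a special set. With Eq.~(\ref{replace}), the probability in the lemma is at most $[2(4k^2)^{22}t^{-11}+O(N^{-11})]\,\PP(G_{n-k}\text{ SAT})$. Since $t\le N$, the lemma follows.
\end{proof}

\begin{proposition}\label{boost}
Let $\alpha\le2^k$ and $m=\lceil2^{-4k}N\rceil$. Suppose that $\PP(G_{N-m}\text{ SAT})\ge\exp(-5k2^{-4k}N)$ for all large $N$. Then the ensemble with the same $\beta$ and density $(1-k^{-3})\alpha$ is whp SAT.
\end{proposition}

\begin{proof}
Let $T$ be the largest $n\le N$ for which $G_n$ is SAT, and put $\Delta_c=-\nabla_cT\ge0$. If $\Delta_c>t$, the event of Lemma~\ref{life} occurs with $n=T-t$. Take $0<\lambda\le k^{-2}$ and $t=\lceil\lambda^{-1/4}\rceil$. Then
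\[
\E[e^{\lambda T};\Delta_c>t]\le Kt^{-10}\sum_ne^{\lambda(n+t)}\PP(T\ge n-k)\le\frac{Kt^{-10}e^{\lambda(t+k)}}{1-e^{-\lambda}}\,\E e^{\lambda T}\le4K\lambda^{3/2}\,\E e^{\lambda T}.
\]
Hence $\E_\lambda\chi(-\lambda\Delta_c)\le\lambda^2t^2+4K\lambda^{3/2}\le8K\lambda^{3/2}$. The total intensity of clauses is at most $2^kN$, so integrating Eq.~(\ref{wu}) gives
\[
\lambda^{-1}\ln\E e^{\lambda T}\le\E T+16K2^kN\lambda^{1/2}.
\]
By hypothesis, the left side is at least $N-m-5k2^{-4k}N/\lambda$. The choice $\lambda=2^{-3k}$ yields $\E T\ge(1-2^{-k/3})N$.

Lemma~\ref{life} also gives $\PP(\Delta_c>t)\le NKt^{-10}$. With $t=\lceil N^{1/4}\rceil$ we get $\E\Delta_c^2\le t^2+N^3Kt^{-10}=O(N^{1/2})$, and so $\operatorname{Var}T=O(N^{3/2})$ by Eq.~(\ref{wu}). Thus $G_n$ is whp SAT for $n=\lfloor(1-2^{-k/4})N\rfloor$. Every large $n$ arises in this way, and $G_n$ is the mixed ensemble on $n$ qubits at a density above $(1-k^{-3})\alpha$.
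\end{proof}

We can now prove the SAT half of part (i). Raise the given density by the factor $(1-k^{-3})^{-1}$. As $x_\beta\le\ln k$, the new parameters satisfy $\alpha\le2^k$ and $x\le(1-\epsilon)x_\beta-C\ell/2$. By Eq.~(\ref{fbeta}), treating the cases $f_\beta\le1/e$ and $f_\beta>1/e$ separately,
\[
e^{-x}\ge f_\beta(1+\epsilon x_\beta+C\ell/2)\ge f_\beta+24\ell .
\]
It follows that
\[
(1+\alpha_Q)(1-e^{-x}/2)^k\le2\cdot2^k\beta\,(1-f_\beta/2)^k(1-12\ell)^k\le2k^{-12}.
\]
Proposition~\ref{almost} applies. By symmetry it gives $\PP(G_{N-m}\text{ SAT})\ge\frac12\binom Nm^{-1}\ge\exp(-5k2^{-4k}N)$. Proposition~\ref{boost} then gives SAT whp at the original density, which completes part (i).

\head{The classical end of the boundary:}
It remains to prove the SAT half of part (ii). Take $\alpha=(1-\epsilon/2)2^k\ln2$, so that $\alpha_Q\le k^{-2}$. By Proposition~\ref{boost}, it suffices to show that $\PP(\text{SAT})\ge\exp(-2^{-5k}N)$.

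The expected number of ways in which $s$ quantum clauses can lie within $s$ qubits is at most $[e^2\alpha_Q(s/N)^{k-2}]^s$, and the sum over $1\le s\le N$ tends to zero. By Hall's theorem, the quantum clauses can whp be matched to distinct qubits in their supports. These qubits form a set $Q$ with $|Q|\le2N/k^2$. A system of rank-one clauses with such a matching has a product solution for any choice of vectors \cite{LLMSS}. So for every assignment of bits outside $Q$, some state on $Q$ satisfies the quantum clauses. It is therefore enough to satisfy the classical formula with the sites in $Q$ erased.

Condition on $Q$. With probability at least $\exp[-\alpha N(2/k^2)^k]$, no classical clause is erased entirely, and this event is independent of the other clauses. We replace each clause that has lost $j$ sites, $1\le j<k$, by $u_j=2\cdot64^j$ fresh $k$-clauses outside $Q$. This is a multiplicative form of the comparison in Refs.~\cite{Car,Gam}.

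Suppose that a satisfiable formula fixes the values of a fraction $2z$ of its variables. A random clause of length $l$ destroys it with probability $z^l+O(1/N)$. For $0\le z\le1/2$,
\[
\frac{(1-z^k)^{u_j}}{1-z^{k-j}}\le\exp\big[2z^{k-j}\big(1-(64z)^j\big)\big]\le\exp(64^{-k}u_j).
\]
Each replacement thus multiplies the probability of SAT by at most $\exp[64^{-k}u_j+O(1/N)]$.

The number of new clauses has mean at most $2\alpha N[(1+126/k^2)^k-1]$, and it is whp at most $300\alpha N/k$. The result is a uniform random $k$-SAT formula of density below $(1-\epsilon/4)2^k\ln2$, which is whp SAT \cite{AP}. Undoing the replacements, we find
\[
\PP(\text{SAT})\ge\exp\big[-300\cdot64^{-k}\alpha N/k-\alpha N(2/k^2)^k-O(1)\big]\ge\exp(-2^{-5k}N).
\]
This completes the proof of the theorem.

\head{Concluding remarks:}
The sensitivity of the classical limit that Ref.~\cite{PLS} found at $k=2$ becomes extreme at large $k$. While $\beta$ stays within $2^{-k+o(k)}$, the threshold falls from $2^k\ln2$ to $2^k\ln k/k$. In the classical problem the latter density marks a change in the geometry of the solutions. In the mixed problem it is where solutions cease to exist. At larger $\beta$, the boundary is set by the fraction $e^{-x}$ of flippable variables.

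Several questions remain. We have not located the boundary in the window $k^{-2}<2^k\beta<k^C$. For $\ln(1/\beta)=O(\ln^2k)$, our upper bound and the lower bound of Ref.~\cite{AKS} locate it only within a factor $O(\ln^2k)$. Our statements concern exact zero energy and give no promise gap in the UNSAT phase. Finally, the proofs need $k$ very large, so the boundary at $k=3$ is still open.

\end{document}
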